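# IDENTIFIABILITY WITHOUT CONVERGENCE IN PERFORMATIVE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that retrains in a performative MDP chooses its own data. For exponential-tilt responses, what those data identify is known when the deployed policies converge fast enough. Retraining need not converge, and we remove that hypothesis. Consider damped retraining driven by the ridge-penalized maximum-likelihood estimate, with each plan kept for at least $|S|$ deployments, where $S$ is the state space. For every response design and almost every true parameter and base reward, the information after $T$ deployments is almost surely $T\bar I+O(1)$, with $\bar I$ taken from a finite list. Each direction is therefore learned at a linear rate or stays blind, and the blind subspace is explicit. For generic designs, a learner that fails to converge identifies all parameters even when there are twice as many as a converging one can identify. The holding time is optimal up to a constant factor. For each re-planning period $k$ we construct an MDP with $8k+4$ states, and an open set of rewards, on which one direction receives information of order $\sqrt T$ with probability at least one half.

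## 1 INTRODUCTION

A performative MDP reacts to the policy deployed in it (Mandal et al., 2023). Anonymous (2027), henceforth [IE], ask which parameters of this reaction can be learned from retraining data. Their main result, Theorem 2(b), assumes that the policies converge and that the features triggering the response have square-summable deviations from their limit. Information then diverges in the directions revealed by persistently visited pairs, and stays bounded on a *blind subspace*. Their Theorem 3 covers a data-driven learner on those realizations that satisfy the same assumptions.

With a constant damping factor, the policies converge only if the best response eventually freezes. [IE] observe cycling in their own environments (their Table 2) and list it as a case the theorem leaves open (their Appendix F). Estimation adds a second difficulty. The estimate moves the learner's decision boundaries, and the decisions determine what is observed next. We analyse this closed loop without assuming that either the policies or the estimates converge.

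**Contributions.**

- **What retraining identifies, whether or not it converges.** We characterize the blind subspace of any deployment sequence (Proposition 1). For data-driven retraining that keeps each plan for $k\ge|S|$ rounds, we prove that information is almost surely linear or bounded in every direction (Theorem 1). For generic designs with at most $|S|(2|S|+1)$ parameters, this holds for every $k$. The dimension law of [IE] is the fixed-point case of a general formula (Corollary 1).
- **How often the learner may re-plan.** With period $k$, the dichotomy can fail on an open set of instances with $8k+4$ states (Theorem 2). The period needed to guarantee it for all designs is thus of order $|S|$.

## 2 SETTING

**Performative MDP.** The model is that of [IE]. The sets $S,A$ are finite and $\gamma\in(0,1)$. The initial law $\rho$ and the base kernel $P_0$ have full support. A policy $\pi$ in the policy polytope $\Pi$ induces

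$$P^\epsilon_\pi(\cdot\mid s,a)=\mathrm{softmax}\Big(\log P_0(\cdot\mid s,a)+\sum_{j\le p}\epsilon_jg_j(\pi)B_j(s,a,\cdot)\Big),\qquad r^\epsilon_\pi=r_0-\kappa\sum_{j\le p}\epsilon_jg_j(\pi)W_j .$$

Here $\kappa>0$ and each $B_j(s,a,\cdot)$ sums to zero. The *trigger* is $g_j(\pi)=\langle\phi_j,d^0_\pi\rangle$, where $d^0_\pi=(1-\gamma)\rho^\top(I-\gamma P_0^\pi)^{-1}$ is the state occupancy under $P_0$. The *design* $(B,W,\phi)$ is known. Only $\epsilon$ is unknown, and it lies in a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior. Let $c_\Theta>0$ bound all transition probabilities from below. A *plan* is a deterministic policy, and $\operatorname{supp}\pi=\{(s,a):\pi(a\mid s)>0\}$.

**Observation model.** Each deployment yields an $H$-step trajectory started from $\rho$, with $\mathcal N(0,\sigma_r^2)$ noise on the rewards. The $j$th column of the block $O_{sa}$ is $\big(B_j(s,a,\cdot),\,\kappa W_j(s,a)/\sigma_r\big)$. With $D_g=\operatorname{diag}(g)$, put

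$$q_\pi(v)=\sum_{s,a}\pi(a\mid s)\,\|O_{sa}D_{g(\pi)}v\|^2 .$$

Let $I_O(\pi)$ be the Fisher information of one deployment, a smooth function of $\pi$, and let $I_T=\sum_{t<T}I_O(\pi_t)$. By Theorem 1 and Corollary 1 of [IE], $v^\top I_O(\pi)v$ lies between $c_\Theta$ and $1$ times $\sum_{s,a}n_{sa}\|O_{sa}D_{g(\pi)}v\|^2$, where $n_{sa}$ is the expected number of visits to $(s,a)$. Since $\rho(s)\pi(a\mid s)\le n_{sa}\le H\pi(a\mid s)$,

$$c_\Theta\min_s\rho(s)\;q_\pi(v)\le v^\top I_O(\pi)v\le H\,q_\pi(v).\tag{1}$$

**Learner.** The estimate $\hat\epsilon_t$ maximizes over $\Theta$ the log-likelihood of the rounds before $t$, minus $\frac\eta2\|\theta\|^2$ with $\eta>0$. Fix $\lambda\in(0,1)$, an initial policy $\pi_0$ and a *re-planning period* $k\ge1$. At each *planning round* $t=nk$, the learner computes an optimal plan $b_n$ of the MDP that $\pi_t$ induces under $\hat\epsilon_t$, breaking ties in a fixed order. In every round it updates

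$$\pi_{t+1}=\lambda\pi_t+(1-\lambda)\,b_{\lfloor t/k\rfloor}.\tag{2}$$

For $k=1$ this is the data-driven retraining of [IE], whose experiments re-plan every five rounds.

## 3 INFORMATION AND IDENTIFIABILITY

**Arbitrary deployments.** The blind subspace of a realization is $\mathcal N=\{v:\sup_Tv^\top I_Tv<\infty\}$. Without a limit policy, a pair may keep seeing several triggers. They are recorded by

$$G_{sa}=\Big\{y\in\mathbb R^p:\ \sum_t\pi_t(a\mid s)\langle y,g(\pi_t)\rangle^2<\infty\Big\}^{\perp}.$$

**Proposition 1** (The blind subspace of any learner)**.** *Let the policies be chosen by any adaptive rule.*

*(a) On every realization, $\mathcal N=\{v:O_{sa}D_gv=0\text{ for all }(s,a)\text{ and all }g\in G_{sa}\}$.*

*(b) For $\epsilon,\epsilon+v\in\Theta$, the two laws of the infinite data sequence are equivalent on the event $\{v\in\mathcal N\}$ and mutually singular on its complement.*

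Under the hypotheses of Theorem 2(b) of [IE], $G_{sa}$ is spanned by $g(\pi_\infty)$ at persistently visited pairs and is zero elsewhere, which recovers their subspace. It remains to find which spaces $G_{sa}$ retraining produces, and at what rates.

**Retraining.** A periodic sequence of plans determines a unique periodic solution of (2), because the update over one period is a contraction. We call this solution a *cycle* $\Gamma$; fixed points are included. All policies on $\Gamma$ have the same support $R_\Gamma$, the set of pairs its plans use. Let $\bar I_\Gamma$ be the average of $I_O$ over one period, and set

$$\mathcal N_\Gamma=\{v:\ O_{sa}D_{g(z)}v=0\text{ for all }(s,a)\in R_\Gamma,\ z\in\Gamma\}.$$

This subspace can be computed from the plans and the known model, before any data are collected.

A cycle is *self-confirming* if, at each planning round, its plan is the unique best plan supported on $R_\Gamma$ in the MDP that the current policy truly induces. Let $\mathcal G$ be the set of these cycles.

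**Theorem 1** (Identifiability under data-driven retraining)**.** *Fix everything except $(\epsilon,r_0)$. For Lebesgue-almost every $(\epsilon,r_0)\in\Theta\times\mathbb R^{S\times A}$, the set $\mathcal G$ is finite and the following hold almost surely.*

*(a) For any period $k$, the distance from $I_T/T$ to the convex hull of $\{\bar I_\Gamma:\Gamma\in\mathcal G\}$ tends to zero.*

*(b) If $k\ge|S|$, the learner follows the plans of a random cycle $\Gamma\in\mathcal G$ from some round on, and*

$$I_T=T\,\bar I_\Gamma+O(1),\qquad \mathcal N=\ker\bar I_\Gamma=\mathcal N_\Gamma,\qquad \operatorname{dist}(\hat\epsilon_t,\ \epsilon+\mathcal N_\Gamma)\to0 .$$

*In particular, $v^\top I_Tv$ is bounded for $v\in\mathcal N_\Gamma$ and grows linearly for every other $v$.*

*(c) If $p\le|S|(2|S|+1)$ and the design lies outside a Lebesgue-null set, the conclusion of (b) holds for any period $k\ge1$.*

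The $O(1)$ term may depend on the realization. Part (b) restricts neither the design, nor the number of parameters, nor the strength of the response. For six states, part (c) allows $p\le78$, while the six-state environments of [IE] have $p\le64$.

The period matters for the following reason. A plan is chosen for its believed value at the *current* trigger, but its new pairs are observed only after the policy, and hence the trigger, has moved. Along a segment of policies the trigger is a rational function whose numerator has degree below $|S|$. Hence $|S|$ steps toward a plan determine its value at the trigger where it was chosen (Lemma 1).

**Corollary 1** (Dimension law)**.** *Let $\ell_\Gamma=\dim\operatorname{span}\{d^0_z:z\in\Gamma\}$. For almost every design, simultaneously for all cycles,*

$$\dim\mathcal N_\Gamma=\max\big(0,\ p-|S|\,|R_\Gamma|\,\ell_\Gamma\big).$$

*A fixed point has $|S||R_\Gamma|\ell_\Gamma=|S|^2$. Every other self-confirming cycle has $|S||R_\Gamma|\ell_\Gamma\ge2|S|(|S|+1)$.*

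Consider a generic design with $|S|^2<p\le2|S|(|S|+1)$ in the setting of Theorem 1(b). The learner then has a blind direction if and only if its policies converge. The factor $\ell_\Gamma$ comes from the motion of the trigger, so a test based on the visited pairs and a single policy would miss it.

## 4 WHAT FAST RE-PLANNING CHANGES

With a known model, retraining is eventually periodic outside a null set of instances (Lemma 4). One might expect a noisy estimate to avoid that set. The next result shows that the learner's own decisions can drive the estimate into it.

**Theorem 2** (The period must be of order $|S|$)**.** *For every $k\ge1$ there are a performative MDP with $8k+4$ states, four actions and $p=7$, a learner (2) with period $k$, a direction $v$, and a nonempty open set of base rewards with the following property. For every $r_0$ in that set and every $\epsilon\in\Theta$, with probability at least $\frac12$ the plans are not eventually periodic and*

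$$v^\top I_Tv\asymp\sqrt T .$$

The learner in the construction alternates between two regimes. It leaves each one after a time logarithmic in the distance from its estimate to a decision boundary. The data from each exit multiply that distance by a random factor with mean close to one. Products of such factors tend to zero exponentially, so the $n$th stay lasts about $n$ rounds, and only about $\sqrt T$ exits occur by round $T$.

## 5 DISCUSSION AND FUTURE WORK

Convergence is not needed for the linear-or-bounded dichotomy. It suffices that the learner keep each plan long enough to test the belief on which it acted. Several questions remain. We give no bound on the length of the limiting cycle or on the time taken to reach it. The constant in the critical period lies between $1/8$ and $1$. We also do not know whether Theorem 1(c) holds for every $p$.

## REFERENCES

Anonymous (2027). Identifiability and exploration in performative reinforcement learning. Under review at ICLR.

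Borkar, V. and Varaiya, P. (1982). Identification and adaptive control of Markov chains. *SIAM J. Control Optim.*, 20(4).

Bruin, H. and Deane, J. H. B. (2009). Piecewise contractions are asymptotically periodic. *Proc. Amer. Math. Soc.*, 137.

Buzzi, J. (2001). Piecewise isometries have zero topological entropy. *Ergodic Theory Dynam. Systems*, 21.

Catsigeras, E., Guiraud, P., Meyroneinc, A., and Ugalde, E. (2011). On the asymptotic properties of piecewise contracting maps. arXiv:1108.1501.

Farina, G. and Perdomo, J. C. (2026). The stability of online algorithms in performative prediction. arXiv:2602.24207.

Gaivão, J. P. and Peixe, T. (2019). Periodic attractor in the discrete time best-response dynamics of the Rock-Paper-Scissors game. arXiv:1912.06831.

Gaivão, J. P. and Pires, B. (2024). Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

Harrison, J. M., Keskin, N. B., and Zeevi, A. (2012). Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3).

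Jain, S. and Liverani, C. (2025). Piecewise contractions. *Ergodic Theory Dynam. Systems*, 45.

Kabanov, Yu. M., Liptser, R. Sh., and Shiryaev, A. N. (1977). On the question of absolute continuity and singularity of probability measures. *Math. USSR-Sbornik*, 33.

Kumar, P. R. (1990). Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Trans. Automat. Control*, 35(4).

Liu, Z. (2026). Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.

Mandal, D. (2026). Local and global stability in performative reinforcement learning. arXiv:2609.06467.

Mandal, D., Triantafyllou, S., and Radanovic, G. (2023). Performative reinforcement learning. In *ICML*.

Rootzén, H. and Sternby, J. (1984). Consistency in least-squares estimation: A Bayesian approach. *Automatica*, 20(4).

Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

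Vignola, L., Zeilinger, M., and Lee, B. D. (2026). Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.

*Roadmap.* Appendix A discusses earlier work and the origin of the tools. Appendix B contains all proofs.

## A Related work

**Closed-loop identification and incomplete learning.** The model, the blind subspace and the fixed-point dimension count are due to [IE], and Lemma 3 extends their genericity argument. Self-confirming limits in adaptive control go back to Borkar and Varaiya (1982). Recent criteria concern greedy bandit algorithms (Slivkins et al., 2025) and directions invisible under a fixed LQR controller (Liu, 2026; Vignola et al., 2026). Lemma 2 applies the Bayesian embedding of Rootzén and Sternby (1984) and Kumar (1990), together with a standard moment bound for log-concave densities. Proposition 1(b) is an instance of the dichotomy of Kabanov et al. (1977). Beliefs that converge to an uninformative point, as in Theorem 2, appear in pricing (Harrison et al., 2012).

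**Non-convergent retraining.** Farina and Perdomo (2026) and Mandal (2026) prove stability guarantees for mixtures of iterates, a different question from identification. With a known model, (2) is a piecewise contraction, like the best-response dynamics of Gaivão and Peixe (2019). Typical periodicity of such maps is a familiar phenomenon (Bruin and Deane, 2009; Gaivão and Pires, 2024; Jain and Liverani, 2025), and we use it only as a tool. We prove the version we need, for curved switching surfaces, as Lemma 4. Counting itineraries through their local multiplicity follows Buzzi (2001) and Gaivão and Pires (2024). That a positive margin forces periodicity appears in Catsigeras et al. (2011). The data-driven learner is not a piecewise contraction, since its estimate never forgets, and Theorem 2 shows that it behaves differently.

## B Proofs

### B.1 Supporting lemmas

**Lemma 1** (A held plan reveals its starting trigger)**.** *For policies $z,b$, let $z^{(j)}=\lambda^jz+(1-\lambda^j)b$. Then $g(z)\in\operatorname{span}\{g(z^{(j)}):1\le j\le|S|\}$.*

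*Proof.* Put $\pi(u)=uz+(1-u)b$ and $M(u)=I-\gamma P_0^{\pi(u)}$. The matrix $M(u)$ is affine in $u$ and invertible for $u\in[0,1]$. By the adjugate formula, $\det M(u)\cdot g(\pi(u))$ is a vector polynomial of degree at most $|S|-1$. Lagrange interpolation expresses its value at $u=1$ as a linear combination of its values at $\lambda,\dots,\lambda^{|S|}$. □

**Lemma 2** (The estimate is right wherever the learner returns)**.** *Fix $r_0$. For almost every $\epsilon\in\Theta$, almost surely, $q_\pi(\theta-\epsilon)=0$ for every limit point $\theta$ of $(\hat\epsilon_t)$ and every limit point $\pi$ of $(\pi_t)$.*

*Proof.* Draw $\epsilon$ from the prior proportional to $e^{-\eta\|\theta\|^2/2}$ on $\Theta$. It suffices to prove the claim almost surely under the joint law.

Let $V_t$ be the sum of $D_gO_{sa}^\top O_{sa}D_g$ over the visits made before round $t$, each with the trigger then in force, and let $A_t=I+V_t$. The posterior given the past $\mathcal F_t$ is proportional to $e^{-U_t}$ on $\Theta$, where $U_t$ is the negative penalized log-likelihood. We have $\nabla^2U_t\succeq cA_t$ with $c=\min(c_\Theta,\eta)$. Since $\hat\epsilon_t$ minimizes $U_t$ on the convex set $\Theta$,

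$$\langle\nabla U_t(\theta),\theta-\hat\epsilon_t\rangle\ge c\|\theta-\hat\epsilon_t\|^2_{A_t}\qquad(\theta\in\Theta).$$

The vector field $(\theta-\hat\epsilon_t)e^{-U_t(\theta)}$ has nonnegative outward flux through $\partial\Theta$. By the divergence theorem, the left side therefore has posterior mean at most $p$. Writing $m_t=\mathbb E[\epsilon\mid\mathcal F_t]$, we obtain

$$\|m_t-\hat\epsilon_t\|^2_{A_t}+\mathbb E\big[\|\epsilon-m_t\|^2_{A_t}\mid\mathcal F_t\big]\le p/c.\tag{3}$$

Let $\mathcal N'=\{v:\sup_u\|v\|_{A_u}<\infty\}$, a subspace. The bounded martingale $m_t$ converges to some $m_\infty$. For $u\le t$ we have $A_u\preceq A_t$, so $\mathbb E\|\epsilon-m_t\|_{A_u}^2\le p/c$. Letting $t\to\infty$ and then $u\to\infty$ shows that $\epsilon-m_\infty\in\mathcal N'$ almost surely. The first term of (3) shows that every limit point of $\hat\epsilon_t-m_t$ lies in $\mathcal N'$. Hence $\theta-\epsilon\in\mathcal N'$.

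Take a countable base of open subsets $Y$ of $\Pi$. By the conditional Borel–Cantelli lemma, the following holds almost surely for all $Y$ and $(s,a)$ with $\inf_{\pi\in Y}\pi(a\mid s)>0$: if $\pi_t\in Y$ infinitely often, then $(s,a)$ is visited in infinitely many of those rounds. So for every limit point $\pi$, each pair in $\operatorname{supp}\pi$ has infinitely many visits with triggers tending to $g(\pi)$. This forces $q_\pi(v)=0$ for all $v\in\mathcal N'$. □

**Lemma 3** (Generic rank)**.** *Fix subspaces $L_{sa}\subseteq\mathbb R^S$, and let $\Phi$ have rows $\phi_j$. For almost every design, the space $\{v:O_{sa}D_{\Phi d}v=0\text{ for all }(s,a),\ d\in L_{sa}\}$ has dimension $\max(0,\,p-|S|\sum_{s,a}\dim L_{sa})$.*

*Proof.* Stack the equations over a basis of each $L_{sa}$. Column $j$ consists of the vectors $\langle\phi_j,d\rangle\,(O_{sa})_{\cdot j}$, and depends only on $(B_j,W_j,\phi_j)$. Each $(O_{sa})_{\cdot j}$ ranges over an $|S|$-dimensional space, so the columns lie in a space of dimension $|S|\sum\dim L_{sa}$. By supporting $(B_j,W_j)$ on one pair and taking $\phi_j$ dual to one basis vector there, we can make column $j$ any coordinate vector of this space. Some maximal minor is therefore a nonzero polynomial in the design. □

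For the last lemma, put $\Lambda=\lambda^k$ and $f_b(x)=\Lambda x+(1-\Lambda)b$. Write $f_w$ for the composition along a finite word $w$ of plans. Fix $\epsilon$ and a set $R$ of pairs that contains at least one pair per state. Let $\mathcal B_R$ be the set of plans supported on $R$. For $b\in\mathcal B_R$ and $(s,a)\in R\setminus\operatorname{supp}b$, define

$$h_{b,s,a}(x,r)=V^b(s)-Q^b(s,a)$$

in the MDP induced by the policy $x$ with base reward $r$. This function is smooth for $x$ in a convex neighbourhood $U$ of $\Pi$ in its affine hull. It is affine in $r$, and its derivative in $r(s,a)$ is $-1$.

The *margin* of $b$ is the minimum of these functions, or $+\infty$ if there are none. It is nonnegative exactly when $b$ is optimal in $\mathcal B_R$. If it is positive, $b$ is the only optimum. An *$R$-run* is a sequence $(x_n,b_n)\in\Pi\times\mathcal B_R$ with $x_{n+1}=f_{b_n}(x_n)$ and nonnegative margins. A zero margin is a *tie*. Every finite run can be extended forever.

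**Lemma 4** (Retraining with a known model)**.** *For $(\epsilon,r_0)$ outside a closed null set, there are an integer $n_0$ and finitely many periodic $R$-runs without ties such that the plans of every $R$-run agree with those of one of them from step $n_0$ on.*

*Proof.* Let $E$ be the set of $r$ such that, for every $n$, some $R$-run has a tie at step $n$. By compactness this condition is closed jointly in $(\epsilon,r)$.

*Outside $E$.* For some $n$, no run has a tie at step $n$. By compactness, all margins at step $n$ are at least some $\delta>0$. The same holds at later steps, since tails of runs are runs. The sets $\{x\in\Pi:b\text{ has margin}\ge\delta\}$ are compact and disjoint. Choose $j$ so that $\Lambda^j\operatorname{diam}\Pi$ is smaller than the distances between them. From step $n+j$ on, the last $j$ plans then determine the next one, by a rule common to all runs. This rule has finitely many periodic orbits and reaches one within $|\mathcal B_R|^j$ steps. The policies converge to the corresponding periodic run, whose margins are at least $\delta$.

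It remains to show that $E$ is null for fixed $\epsilon$.

*Finitely many ties.* Consider the countably many functions $F(x,r)=h_{b,s,a}(f_w(x),r)$ on $U\times\mathbb R^{S\times A}$. For each finite list of them, the points where all vanish and their differentials are independent form a smooth manifold. By Sard's theorem, the critical values of the projections of these manifolds to $r$ form a null set $E_0$. Fix $r\notin E_0$.

Suppose a run from $x_0$ has infinitely many ties. Then one function $h=h_{b,s,a}$ vanishes at $(x_n,r)$ for all $n$ in an infinite set $\mathcal T$. For $n\in\mathcal T$, put $F_n(x,r')=h(f_{b_0\dots b_{n-1}}(x),r')$. Choose finitely many $F_n$ whose differentials at $(x_0,r)$ form a basis for the span of all these differentials. The manifold they define has tangent space $\bigcap_{n\in\mathcal T}\ker dF_n$ at that point. Since $r$ is a regular value, this space contains a vector $(u,\mathbf 1_{sa})$. Thus

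$$0=\Lambda^n\,\partial_xh(x_n,r)\,u-1\qquad\text{for all }n\in\mathcal T,$$

which fails for large $n$. So every run has finitely many ties.

*Ties are uniformly rare.* Let $\tau_n$ be the largest number of ties in the first $n$ steps of a run. The infinite runs form a compact shift-invariant space, in which the runs with a tie at step zero form a closed set. If $\limsup\tau_n/n>0$, a weak limit of empirical measures along maximizing runs is invariant and gives this set positive mass. Poincaré recurrence then yields a run with infinitely many ties. Hence $\tau_n=o(n)$. Fix $n$ with $|\mathcal B_R|^{\tau_n}\le\Lambda^{-n/2}$.

*Few words.* Runs from a given $x$ branch only at ties, so they produce at most $\Lambda^{-n/2}$ words of length $n$. For each such word, the set of $(x,r')$ from which it can be produced is closed. Every point of $\Pi\times\{r\}$ therefore has a neighbourhood that produces at most $\Lambda^{-n/2}$ words. By compactness there is $\zeta>0$ such that the same bound holds on $Y\times B(r,\zeta)$ whenever $Y\subseteq\Pi$ has diameter at most $\zeta$.

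Let $\mathcal W_j$ be the set of length-$j$ words of runs with base reward in $B(r,\zeta)$. For large $j$, each $f_w(\Pi)$ with $w\in\mathcal W_j$ has diameter at most $\zeta$. Hence $|\mathcal W_{j+n}|\le\Lambda^{-n/2}|\mathcal W_j|$, and $|\mathcal W_j|=O(\Lambda^{-j/2})$.

*Covering $E$.* Fix $x^\circ\in\Pi$. If $r'\in E\cap B(r,\zeta)$, some run has a tie at step $j$. So $|h_{b,s,a}(f_w(x^\circ),r')|=O(\Lambda^j)$ for some $w\in\mathcal W_j$ and some $(b,s,a)$. Each such condition confines $r'$ to a slab of width $O(\Lambda^j)$. Thus $E\cap B(r,\zeta)$ has measure $O(\Lambda^{j/2})$ for every $j$, and is null. Countably many of these balls cover the complement of $E_0$. □

### B.2 Proof of Proposition 1

(a) We have $O_{sa}D_gv=O_{sa}D_vg$. By (1), $v\in\mathcal N$ exactly when every row $y$ of every $O_{sa}D_v$ satisfies $\sum_t\pi_t(a\mid s)\langle y,g(\pi_t)\rangle^2<\infty$. This says that each such row is orthogonal to $G_{sa}$.

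(b) Let $Z_t$ be the log-likelihood ratio of $\epsilon+v$ to $\epsilon$ for the trajectory of round $t$. Transition probabilities are at least $c_\Theta$ on the segment between the two parameters. For one visit, the Kullback–Leibler divergence is therefore comparable to $\|O_{sa}D_gv\|^2$, and the second moment of the log-ratio is at most a constant times this quantity. So, under $\epsilon$ and conditionally on the past and $\pi_t$,

$$-\mathbb EZ_t\asymp q_{\pi_t}(v),\qquad \mathbb EZ_t^2=O(q_{\pi_t}(v)).$$

By the martingale convergence theorem and strong law, $\sum_tZ_t$ converges when $\sum_tq_{\pi_t}(v)<\infty$, and tends to $-\infty$ otherwise. The same holds with the parameters exchanged. The Lebesgue decomposition of either law with respect to the other gives the claim. □

### B.3 Proof of Theorem 1

*Null sets.* We discard three sets of $(\epsilon,r_0)$. The first is the exceptional set of Lemma 2, which is null by Fubini's theorem. The second is the union over $R$ of the exceptional sets of Lemma 4.

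For the third, let $\mathcal Z$ be the countable set of fixed points of the maps $f_w$ with $w$ nonempty. Let $J_\theta(b;z)$ be the value from $\rho$ of the plan $b$ in the MDP that $z$ induces under $\theta$. We require

$$J_\epsilon(b;z)\ne J_\epsilon(b';z)\qquad\text{for all }z\in\mathcal Z\text{ and all plans }b\ne b'.\tag{4}$$

The difference is affine in $r_0$. If $b(s)\ne b'(s)$, its coefficient on $r_0(s,b(s))$ is at least $\rho(s)>0$. So (4) fails only on a null set.

A self-confirming cycle is a periodic $R_\Gamma$-run, so $\mathcal G$ is finite by Lemma 4. Conversely, a periodic $R$-run without ties gives a self-confirming cycle.

Fix a realization on which Lemma 2 holds. Call a pair *correct at $x$* if $O_{sa}D_{g(x)}(\theta-\epsilon)=0$ for every limit point $\theta$ of the estimates. At such a pair, $\theta$ and $\epsilon$ give the same reward and transition law under $x$. By Lemma 2, if $x$ is a limit point of the policies, every pair in $\operatorname{supp}x$ is correct at $x$.

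*Limit runs.* A *limit run* is a pointwise limit $(x_n,b'_n)_{n\ge0}$ of the shifted sequences $(\pi_{(n_j+n)k},b_{n_j+n})_{n\ge0}$, with $n_j\to\infty$. Limit runs form a nonempty compact shift-invariant set. By continuity, $b'_n$ is optimal at $x_n$ under some limit point of the estimates. Also

$$\operatorname{supp}x_{n+1}=\operatorname{supp}x_n\cup\operatorname{supp}b'_n,$$

so the support grows at most $|S||A|$ times.

On a stretch where the support stays equal to $R$, we have $b'_n\in\mathcal B_R$. Its margin depends only on the model at pairs in $R$, and these are correct at $x_n$. The stretch is therefore an $R$-run of the true model.

*Part (a).* By Lemma 4, each stretch follows the plans of a cycle in $\mathcal G$ after boundedly many steps, and then approaches that cycle geometrically. Since $I_O$ is Lipschitz, the average information over the first $Lk$ rounds of any limit run is within $K/L$ of the convex hull. The constant $K$ is independent of $L$ and of the run. For fixed $L$, late windows of the realized sequence are arbitrarily close to initial windows of limit runs. Cutting time into such windows bounds the limiting distance by $K/L$. Let $L\to\infty$.

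*Part (b): the plans become periodic.* Take any limit run. Its last stretch converges to some $\Gamma\in\mathcal G$, so $\Gamma$ is itself a limit run. The learner therefore follows the plans of $\Gamma$ for arbitrarily long blocks at arbitrarily late times.

Suppose it does not eventually follow them forever. Then every such block ends. After passing to a subsequence, there are indices $n_j\to\infty$, each preceded by a block of length tending to infinity, at which the learner leaves $\Gamma$ from the same phase and by the same plan $b$. Let $z\in\mathcal Z$ and $b^\circ\ne b$ be the policy and plan of $\Gamma$ at that phase. By contraction, $\pi_{n_jk}\to z$. One period earlier the policies also tend to $z$, and there the learner chose $b^\circ$. So there are limit points $\theta,\theta'$ of the estimates with

$$J_\theta(b;z)\ge J_\theta(b^\circ;z),\qquad J_{\theta'}(b^\circ;z)\ge J_{\theta'}(b;z).\tag{5}$$

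The pairs of $b^\circ$ lie in $\operatorname{supp}z$, so they are correct at $z$. The policies $z^{(1)},\dots,z^{(k)}$ of Lemma 1 are limit points of the deployments, and each gives positive mass to every pair of $b$. These pairs are thus correct at every $z^{(j)}$. Correctness is a linear condition on the trigger and $k\ge|S|$, so by Lemma 1 they are also correct at $z$.

The value of a plan depends only on the model at its own pairs. We may therefore replace both $\theta$ and $\theta'$ by $\epsilon$ in (5), which contradicts (4).

*Part (b): information.* Once the plans are periodic, $\pi_t$ approaches $\Gamma$ geometrically, so $I_T=T\bar I_\Gamma+O(1)$. Hence $\mathcal N=\ker\bar I_\Gamma$, which equals $\mathcal N_\Gamma$ by (1). Every $z\in\Gamma$ is a limit point of the policies, so Lemma 2 places every limit point of the estimates in $\epsilon+\mathcal N_\Gamma$.

*Part (c).* The hypothesis $k\ge|S|$ was used only to show that the pairs of $b$ are correct at $z$. This is immediate if $\operatorname{supp}b\subseteq\operatorname{supp}z$, or if $d^0_{z^{(1)}}=d^0_z$.

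Otherwise the two occupancies are distinct probability vectors, and so are linearly independent. At least $|S|$ pairs, those of $\operatorname{supp}z$, are correct at both $z$ and $z^{(1)}$. At least one further pair is correct at $z^{(1)}$. Lemma 3 applies with $\sum\dim L_{sa}\ge2|S|+1$, and shows that $\epsilon$ is the only limit point of the estimates. Then all pairs are correct at $z$. There are countably many choices of $(z,b)$, and their occupancies do not depend on the design, so one null set of designs serves for all of them. □

### B.4 Proof of Corollary 1

Apply Lemma 3 with $L_{sa}=\operatorname{span}\{d^0_z:z\in\Gamma\}$ on $R_\Gamma$ and $L_{sa}=\{0\}$ elsewhere. There are countably many cycles, and these spaces do not depend on the design.

A fixed point has $|R_\Gamma|=|S|$ and $\ell_\Gamma=1$. Any other cycle uses at least two plans, so $|R_\Gamma|\ge|S|+1$. If it is self-confirming, its plan at a planning round is determined by the current occupancy. It therefore contains two distinct occupancies, and $\ell_\Gamma\ge2$. □

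### B.5 Proof of Theorem 2

*The MDP.* Take $\gamma=\frac12$, $H=\kappa=\sigma_r=\eta=1$, $\lambda=2^{-1/k}$ and uniform $\rho$. The actions are $a_1,a_2,e_1,e_2$, and we write $i'=3-i$. The states are $o,+,-,\bot$, and $(a,n)$ for each action $a$ and $1\le n\le2k$.

Let $P_0=\frac12\rho+\frac12P'$, where $P'$ is deterministic. At $o$, action $a$ leads to $(a,1)$. At a *clock state* $(a,n)$ with $n<2k$, action $a_1$ *advances* to $(a,n+1)$. Every other pair leads to $\bot$.

Suppose a policy uses the distribution $\xi$ at $o$ and advances with the same probability $y$ at all clock states. Its occupancy satisfies $d^0=\frac34\rho+\frac14d^0P'$, so

$$d^0(a,n)=\frac{3}{4|S|}\Big(\sum_{j=0}^{n-1}(y/4)^j+\frac{\xi(a)}4(y/4)^{n-1}\Big).$$

The sum over $a$ is a polynomial in $y$ of degree exactly $n-1$. It follows that any affine function of $\xi$ times any polynomial in $y$ of degree below $2k$ can be realized as a trigger.

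Choose such a polynomial $\psi$ with $\psi(\frac13)=\psi(\frac23)=1$ that vanishes at $\frac23\lambda^j$ and $1-\frac23\lambda^j$ for $0<j<k$. For a small $\beta>0$, put

$$\ell_i(\xi)=\xi(a_i)-\xi(e_i)+2(1+\beta)\,\xi(e_{i'}).$$

The seven parameters are listed below, and $\Theta$ is the product of their ranges. The first row defines $\epsilon_1$ and $\epsilon_2$.

| Response | Trigger | Range |
|---|---|---|
| $B=\mathbf 1_+-\mathbf 1_-$ at $(o,e_i)$, for $i=1,2$ | $\psi(y)\,\ell_i(\xi)$ | $[-1,1]$ |
| $W=1$ at $(o,a_i)$, for $i=1,2$ | $\ell_{i'}(\xi)$ | $[20,40]$ |
| $W=1$ at $(o,e_i)$, for $i=1,2$ | $1-\xi(a_i)$ | $[20,40]$ |
| $W=1$ at all advancing pairs | $3y-1$ | $[20,40]$ |

Let $r^\circ$ equal $1$ at $+$ and at advancing pairs, $-1$ at $-$, and $0$ elsewhere. We take $r_0$ near $r^\circ$, and start from $y=\frac13$ and $\xi(a_2)=\xi(e_2)=\frac12$. Until the last step of the proof, constants implicit in $O(\cdot)$ and $\asymp$ depend only on $k$.

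*The clock.* Value differences between states other than $o$ do not depend on the action at $o$. Backward induction along the chains shows that, for every parameter in $\Theta$, advancing is strictly optimal when $y=\frac13$ and strictly suboptimal when $y=\frac23$. Thus $y$ alternates between these values at planning rounds. So $\psi(y)=1$ at planning rounds and $\psi(y)=0$ at all other rounds. In the planner's MDP, the pairs chosen outside $o$ carry no response.

The planner is left to compare four plans that differ only at $o$. Let $G_{i,y}(\theta)$ be the advantage of $e_i$ under the plan that uses $a_i$, when the tilt at $(o,e_i)$ is $\theta(\mathbf 1_+-\mathbf 1_-)$ and reward responses at $o$ are omitted. All advantages computed without these reward responses are at most $8$ in absolute value, since $|r_0|\le2$.

At $r^\circ$ we have $G_{i,y}(0)=0$ and $G_{i,y}'(0)=1/(2|S|)$. So for a small $\delta_*>0$ and $r_0$ near $r^\circ$, each $G_{i,y}$ has derivative $\asymp1$ and a single zero on $[-\delta_*,\delta_*]$. Let $\theta_i^*$ be the smaller of the zeros for $y=\frac13$ and $y=\frac23$.

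Our open set consists of the $r_0$ near $r^\circ$ with $-\delta_0<\theta^*_i<0$ for both $i$, where $\delta_0$ is chosen last. It is nonempty, because raising $r^\circ(o,e_i)$ slightly moves both zeros to the left. Put $\delta_i=\hat\epsilon_i-\theta_i^*$, where $\hat\epsilon_i$ is the current estimate of $\epsilon_i$. Initially $\hat\epsilon_i=0$, so $0<\delta_i<\delta_0$. While $0<\delta_i\le\delta_*$,

$$\max_yG_{i,y}(\hat\epsilon_i)\asymp\delta_i.\tag{6}$$

*Phases.* A phase of type $i$ starts at a planning round with

$$\xi(e_{i'})\ge\tfrac12,\qquad|\ell_i-1-\beta|\le\beta/2,\qquad|\ell_{i'}|\le\beta.\tag{7}$$

The initial policy satisfies (7) with $i=1$. After $j$ consecutive choices of $a_i$,

$$2^{-j-1}\le1-\xi(a_i)\le2^{-j},\qquad \tfrac12\beta2^{-j}\le\ell_i-1\le\tfrac32\beta2^{-j},\qquad|\ell_{i'}|\le\beta2^{-j},\qquad\xi(a_{i'})\le\tfrac12 .$$

The estimated advantages of $a_{i'}$ and $e_{i'}$ over $a_i$ are then at most $8-10+O(\beta)$, which is negative for small $\beta$. The estimated advantage of $e_i$ is

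$$G_{i,y}(\hat\epsilon_i)-\omega_j2^{-j},\qquad 10-O(\beta)\le\omega_j\le40+O(\beta).\tag{8}$$

So the learner chooses $a_i$ until, at some index $j=\tau$, it chooses $e_i$. At the next planning round, (7) holds for type $i'$, and $\ell_i\asymp\beta2^{-\tau}$.

The penalized likelihood separates across coordinates. Hence $\hat\epsilon_i$ changes only when $(o,e_i)$ is visited in a planning round. Call such a visit an *accident* if it occurs in a phase of type $i$. Without an accident, $\delta_i$ is constant during that phase. Since $y$ alternates, (6) and (8) give

$$2^{-\tau}\asymp\delta_i.\tag{9}$$

During the phase, $\xi(e_{i'})$ is halved $\tau+1$ times, and it keeps halving during the next phase. The conditional probability of an accident in the next phase is therefore at most $2^{-\tau}=O(\delta_i)$. The first phase has no accident, because $\xi(e_1)=0$.

*The estimates.* At index $j$ of the next phase, the trigger of $\epsilon_i$ is $g\asymp\beta2^{-j}\delta_i$, with $\delta_i$ as in (9). At index $0$, the pair $(o,e_i)$ is visited with probability at least $1/(2|S|)$.

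For a visit, let $Y\in\{1,-1,0\}$ be the value of $\mathbf 1_+-\mathbf 1_-$ at the successor. Let $m(u)$ be its mean under tilt $u$. Then $m(0)=0$, $0<m'\le1$ and $m''$ is bounded. While it is interior, $\hat\epsilon_i$ is the zero of

$$\theta\mapsto\sum_{\text{past visits}}g\,\big(Y-m(g\theta)\big)-\theta .$$

Suppose the squared triggers of past visits sum to at most one. This function then has derivative in $[-2,-1]$ and a bounded second derivative. A new visit therefore changes $\hat\epsilon_i$ by

$$\Delta=gY/J+O(g^2),\qquad|\Delta|\le2g,$$

where $J\in[1,2]$ is determined by the past. Given the past and the visit, $\mathbb EY=O(g)$ and $\mathbb EY^2\asymp1$, uniformly in $\epsilon\in\Theta$. Thus $\mathbb E\Delta=O(g^2)$ and $\mathbb E\Delta^2\asymp g^2$.

The absolute changes during the phase sum to $O(\beta\delta_i)$. Fix $\beta$ small enough that this is at most $\delta_i/4$. Then $\delta_i$ stays positive, and $\log\delta_i$ moves by at most one during the phase. Since $\log(1+u)\le u-u^2/4$ for $|u|\le\frac12$, each visit satisfies

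$$\mathbb E\log(1+\Delta/\delta_i)\le\frac{\mathbb E\Delta}{\delta_i}-\frac{\mathbb E\Delta^2}{4\delta_i^2}\le-c\,\frac{g^2}{\delta_i^2}$$

for some $c>0$, provided $\delta_*$ is small. Every index thus contributes a nonpositive mean, and index $0$ contributes at most $-\alpha$ for some $\alpha\asymp\beta^2$. The change in $\log\delta_i$ over the phase has conditional mean at most $-\alpha$. This remains true if the phase is cut off at an accident.

*Survival.* Let $\delta^{(n)}$ be the value of $\delta_i$ at the start of the $n$th phase, where $i$ is the type of that phase. We have $\delta^{(1)},\delta^{(2)}<\delta_0$, since $\ell_2=0$ at the planning rounds of the first phase. Stop at the first accident, or at the first $n$ with

$$\delta^{(n)}>K\delta_0e^{-\alpha n/4}.$$

For any fixed $K$, a small enough $\delta_0$ ensures that before the stop $\delta_i\le\delta_*$ and the squared triggers sum to at most one. The preceding estimates therefore apply.

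Along odd $n$, and along even $n$, the increments of $\log\delta^{(n)}$ are bounded by one and have conditional mean at most $-\alpha$. By the Azuma–Hoeffding inequality and a union bound over $n$, there is a $K$, independent of $\delta_0$, for which the second kind of stop has probability at most $\frac14$. The first kind has probability $O(K\delta_0\sum_ne^{-\alpha n/4})$, which is at most $\frac14$ for small $\delta_0$. With probability at least $\frac12$, the process never stops.

*Information.* On that event,

$$e^{-n}\min_i|\theta_i^*|\le\delta^{(n)}\le K\delta_0e^{-\alpha n/4}.$$

By (9), the $n$th phase has length of order $n$. So the plans are not eventually periodic, and the number of phases before round $T$ is of order $\sqrt T$.

Let $v$ be the coordinate direction of the reward parameter at $(o,e_1)$, so that $q_\pi(v)=\xi(e_1)(1-\xi(a_1))^2$. This is at least $\frac18$ at the start of every phase of type $2$. By (2), $\sum_{t<T}\xi_t(e_1)$ is at most $k$ times the number of times $e_1$ has been chosen. Hence $\sum_{t<T}q_{\pi_t}(v)\asymp\sqrt T$, and (1) completes the proof. □
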